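# Sparse Kirchberger Theorems: How Many Local Tests Certify Linear Separability?

Claude

*Autonomous unpublished manuscript*

***Abstract*—By Kirchberger's theorem, a labeled dataset of $n$ points in $d$ dimensions is linearly separable as soon as all of its $(d+2)$-point subsets are. We ask how many of these subsets, fixed before the data are seen, actually have to be tested. For fixed $d$, we prove that the answer is $\left(\frac{2}{d+2}+o(1)\right)\binom{n}{d+1}$. This improves the count in Watson's refinement of the theorem by a factor of $(d+2)/2$. We then consider tests that only have to guarantee a classifier with at most $t$ errors. For $1\le t\le n/3$, the number required has order $n^{d+1}\min\{1,\ln(n/t)/t^d\}$. When $t$ is a small power of $\ln n$, it is asymptotically half the number needed for perfect separation. The results extend to separation with a margin, to imprecise data, and to separation by hyperspheres.**

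***Index Terms*—Combinatorial geometry, Kirchberger theorem, Carathéodory theorem, local testing, support vector machines (SVMs)**

## I. Introduction

*How much local information is needed to be certain of a global property of a dataset?* Consider labeled points $(X_i,y_i)\in E^d\times\{-1,+1\}$, indexed by $[n]=\{1,\dots,n\}$, where $E^d$ is Euclidean space. Call $S\subseteq[n]$ *separable* if some affine function $f$ satisfies $y_if(X_i)>0$ for all $i\in S$. The *error* of the dataset is the least number of indices whose removal leaves a separable set. The required *size* of a local test is classical [2].

**Theorem 1.1. *(Kirchberger Theorem)*** *A dataset is separable if and only if each of its subsets with at most $d+2$ points is separable.*

Lee, Shabbir, and Abbas [1] use such tests to bound the performance of the best linear classifier. Their main computational obstacle is the *number* of tests, $\binom n{d+2}$. They lower it to $\binom n{d+1}$ using the oriented tests of Houle [4], and then turn to random sampling, which gives up certainty. Watson [3] showed that it suffices to test the $\binom{n-1}{d+1}$ subsets of size $d+2$ containing one prescribed point. We know of no smaller sufficient family in the literature. This leads to our question: *What is the smallest family of $(d+2)$-subsets whose separability guarantees, for every dataset, an error of at most $t$?*

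### A. Our Results

A *plan* is a family $H$ of $(d+2)$-subsets of $[n]$, called *tests*. A dataset *passes* $H$ if every test is separable. The plan is *$t$-certifying* if every dataset that passes it has error at most $t$. Let $T_d(n,t)$ be the least size of such a plan.

Adaptivity does not change this quantity. Indeed, the queries made by a correct deterministic procedure when every answer is "separable" form a $t$-certifying plan. Throughout, $d\ge1$ is fixed and $n\to\infty$.

**Theorem 1.2. *(Sparse Kirchberger)***
$$T_d(n,0)=\left(\frac{2}{d+2}+o(1)\right)\binom n{d+1}.$$

The proof also gives an optimal sparse form of Carathéodory's theorem. For $D\ge2$, the least number of $D$-simplices on $n$ labeled vertices that cover the convex hull *for every placement* of the vertices in $E^D$ is $\left(\frac2{D+1}+o(1)\right)\binom nD$.

Tolerating very few errors halves the number of tests.

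**Theorem 1.3. *(Small Tolerance)*** *Fix $\eta>0$. If $t\ge(\ln n)^\eta$ and $t=o((\ln n)^{1/d})$, then*
$$T_d(n,t)=\left(\frac{1}{d+2}+o(1)\right)\binom n{d+1}.$$

Beyond this range the order of magnitude drops, and we determine it.

**Theorem 1.4. *(Tests versus Errors)*** *Uniformly for $1\le t\le n/3$,*
$$T_d(n,t)=\Theta_d\!\left(n^{d+1}\min\left\{1,\frac{\ln(n/t)}{t^d}\right\}\right).$$

Finally, we treat the other settings of [1].

**Theorem 1.5. *(Imprecision, Margins, and Hyperspheres)*** *Theorems 1.2–1.4 hold when the data points are replaced by nonempty compact convex sets, and when separation is required with a prescribed margin $w_0>0$. They hold for separation by hyperspheres with $d+1$ in place of $d$, the tests then having $d+3$ points.*

The closest earlier work is combinatorial. Sterboul asked for the smallest $k$-uniform hypergraph that contains a transversal of every partition of $[n]$ into $k$ nonempty parts; see [5], and [7] for the history. Bujtás and Tuza [6] solved this problem asymptotically. Every $0$-certifying plan has this property with $k=d+2$, and our lower bound in Theorem 1.2 is the known bound for that problem. The geometric requirement is strictly stronger, as an example in Section II-A shows. The content of Theorem 1.2 is that it nevertheless costs nothing more asymptotically.

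For $t$ proportional to $n$, plans of linear size are closely related to the bounded-degree overlap hypergraphs of Fox, Gromov, Lafforgue, Naor, and Pach [8]. Randomized testers, such as those in [9], solve a different problem, since they may fail with small probability on any given dataset.

Section II develops the geometric and probabilistic tools. Section III proves Theorem 1.2, Section IV proves Theorems 1.3–1.5, and Section V concludes the paper.

## II. From Tests to Witnesses: Geometric Preliminaries

Put $D=d+1$. We write $\sigma+u$ and $\sigma-u$ for adding and removing one element of a set.

### A. Vector Configurations and Pivoting

Associate with $(X_i,y_i)$ the vector $v_i=y_i(X_i,1)\in E^D$. Then $S$ is separable exactly when $0\notin\operatorname{conv}\{v_i:i\in S\}$. We take this as the definition of separability for an arbitrary configuration $v_1,\dots,v_n\in E^D$. Up to positive scaling, every configuration with nonzero last coordinates comes from a dataset. A configuration is *generic* if any $D$ of its vectors are linearly independent.

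*Example:* Let $d=1$ and $n=7$, and let $H$ consist of the triples $\{i,i+1,i+3\}$ and $\{i,i+2,i+3\}$ modulo $7$. The pairs that complete a given index to a test form a $6$-cycle. Since this cycle is connected, every $3$-partition with a singleton part has a transversal in $H$. Since it contains no triangle, so does every partition with part sizes $2,2,3$. Yet the vertices of a regular heptagon centered at the origin, taken in cyclic order, pass $H$ and have error $3$.

Fix the index $p=n$, and let $V=[n-1]$.

**Definition 2.1. *(Witness)*** *In a generic configuration, a $D$-subset $\sigma\subseteq V$ is a witness if $\sigma+p$ is not separable. Equivalently, $-v_p$ is a positive combination of the $v_i$ with $i\in\sigma$. The family of witnesses is denoted by $\Phi$. An index $u\in V\setminus\sigma$ enters the witness $\sigma$ if $\sigma+u$ contains another witness.*

**Definition 2.2. *(Anchor)*** *A $D$-subset $\sigma\subseteq V$ is an anchor of a plan if $\sigma+p$ is a test.*

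Thus, if a configuration passes a plan, no witness is an anchor. Part (a) of the next lemma is Watson's theorem in generic position. Parts (b) and (c) describe the usual pivot of the simplex method.

**Lemma 1.** *In a generic configuration:*

*(a) If $W\subseteq V$ and $W+p$ is not separable, then $W$ contains a witness.*

*(b) For $\sigma\in\Phi$ and $u\in V\setminus\sigma$, the set $\sigma+u$ contains at most two witnesses. If $\sigma+u$ is separable, then $u$ enters $\sigma$.*

*(c) For distinct $\sigma,\sigma'\in\Phi$, some element of $\sigma'\setminus\sigma$ enters $\sigma$.*

*Proof.* (a) By Carathéodory's theorem and genericity, the origin is interior to a simplex on $D+1$ indices of $W+p$. If $p$ is one of them, the others form a witness. Otherwise their cone is all of $E^D$, and $-v_p$ lies in the cone of $D$ of them.

(b) Write $-v_p=\sum_{i\in\sigma}\lambda_iv_i$ with all $\lambda_i>0$, and $v_u=\sum_{i\in\sigma}\mu_iv_i$. The representations of $-v_p$ on $\sigma+u$ are
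$$-v_p=s\,v_u+\sum_{i\in\sigma}(\lambda_i-s\mu_i)v_i .$$
All coefficients are nonnegative on an interval of values of $s$ starting at $0$, and within this interval a coefficient can vanish only at an endpoint. So there is at most one further witness, and it exists exactly when some $\mu_i>0$. If all $\mu_i\le0$, then $\sigma+u$ is not separable.

(c) Suppose that no element of $\sigma'\setminus\sigma$ enters $\sigma$, and take $i\in\sigma\setminus\sigma'$. By the proof of (b), every vector of $\sigma'$ has nonpositive $i$-th coordinate in the basis $\sigma$. The same is then true of $-v_p$, contradicting $\lambda_i>0$. ∎

**Lemma 2.** *Let $n$ be large and $0\le t\le n/3$. If $H$ is not $t$-certifying, then some generic configuration passes $H$, has $\Phi\neq\emptyset$, and has at least $t/(D+1)$ pairwise disjoint non-separable $(D+1)$-subsets of $V$.*

*Proof.* Take a configuration that passes $H$ and has error greater than $t$. If $t=0$, select one non-separable $(D+1)$-set, using Theorem 1.1.

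If $t\ge1$, select a maximal family of pairwise disjoint non-separable $(D+1)$-subsets of $V$, say $\nu$ of them. The rest of $V$ either is separable, by Theorem 1.1, or has at most $D$ elements. In the first case $(D+1)\nu+1>t$, and in the second $(D+1)\nu\ge n-1-D$. Either way $\nu\ge t/(D+1)$.

For each selected set, move its vectors slightly to make them affinely independent. Choose strictly positive convex weights close to weights that represented the origin. Then translate these vectors slightly so that their weighted mean is zero. The origin is now interior to each selected simplex. This property and the separability of the tests are open conditions, so a final small perturbation makes the configuration generic. Lemma 1(a) gives $\Phi\ne\emptyset$. ∎

### B. Boxes and Sparse Packings

A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *core*. Removing the core from the members leaves the *petals*. We use four published results.

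1. *Sunflower lemma* [10]. Any family of more than $D!\,(r-1)^D$ sets of size $D$ contains a sunflower with $r$ members.
2. *Pippenger's theorem* (see [11]). Suppose a hypergraph of fixed uniformity has all degrees $(1+o(1))\Delta$, and every two vertices lie in $o(\Delta)$ edges. Then it has a matching that covers all but an $o(1)$ fraction of its vertices.
3. *The $\varepsilon$-net theorem* [12]. There is $m=m(D,\varepsilon)$ such that, with probability at least $1/2$, a sample of $m$ independent uniform points of a finite set $W\subset E^D$ meets every closed halfspace containing at least $\varepsilon|W|$ points of $W$.
4. *Semi-algebraic density theorem* [8], [13, Thm. 1.1]. Let $W\subset E^D$ be finite. Suppose a relation, given by a Boolean combination of polynomial inequalities, holds on at least a fraction $\theta>0$ of $W^q$. Then it holds on all of some $B_1\times\dots\times B_q\subseteq W^q$ with every $|B_l|\ge c|W|$. Here $c>0$ depends only on $\theta,q,D$ and the number and degrees of the polynomials.

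**Definition 2.3. *(Box and Grid)*** *For pairwise disjoint sets $\rho,B_1,\dots,B_q$ with $|\rho|+q=D$, the box $\rho*B_1*\dots*B_q$ is the family of all sets $\rho+b_1+\dots+b_q$ with $b_l\in B_l$. These sets are its cells, the $B_l$ are its sides, and the elements of its cells are its vertices. A grid of side $k$ is a box with exactly two sides, both of size $k$.*

The case $\rho=\emptyset$ of the following lemma is close to Schnider's comparison of Tukey depth with enclosing depth [14].

**Lemma 3.** *There is $c_0=c_0(D)\in(0,1]$ with the following property. In a generic configuration, let $\rho\subseteq V$ have at most $D-2$ elements. Let $S_1,\dots,S_s\subseteq V\setminus\rho$, with $s\ge1$, be pairwise disjoint sets of size at most $D+1$ such that no $(\rho\cup S_i)+p$ is separable. Then $\Phi$ contains a box $\rho'*B_1*\dots*B_q$ with $\rho'\subseteq\rho$, $B_l\subseteq\bigcup_iS_i$, and $|B_l|\ge c_0s$ for all $l$.*

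*Proof.* Let $W=\bigcup_i S_i$. The set $\rho+p$ is separable, so each $S_i$ is nonempty and $s\le|W|\le(D+1)s$. A linear functional that is positive on the vectors of $\rho+p$ is nonpositive on some vector of each $S_i$. It is therefore nonpositive on at least a fraction $1/(D+1)$ of $W$.

By the $\varepsilon$-net theorem, with probability at least $1/2$, the union of $\rho+p$ with $m=m(D)$ random elements of $W$ is not separable. By Lemma 1(a), it then contains a witness. A witness of this kind is specified by a subset of $\rho$ and a set of positions in the sample. Hence, for some $\rho'\subseteq\rho$ and $q=D-|\rho'|$, at least a fraction $2^{-D-m-1}$ of the tuples in $W^q$ complete $\rho'$ to a witness.

By Cramer's rule, this relation is determined by the signs of $D+1$ determinants. The density theorem gives the sets $B_l$. They are disjoint because a witness has $D$ distinct elements. ∎

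**Lemma 4.** *Fix $\varepsilon,C>0$. For large $n$ there are disjoint families $M_1,M_2$ of $(D+1)$-subsets of $V$ such that, with $M=M_1\cup M_2$:*

*(a) every $D$-subset of $V$ lies in at most one member of each $M_i$, and all but $o(n^D)$ of them lie in one member of each;*

*(b) every $U\subseteq V$ with $|U|\le(\ln n)^C$ contains at most $(1+\varepsilon)|U|$ members of $M$;*

*(c) only $o(n^D)$ sets $U$ with $D+1\le|U|\le C$ contain at least $|U|-D+1$ members of $M$.*

*Proof.* Let $\pi=(\ln n)^2/n$. Independently for each $(D+1)$-subset of $V$, put it in $R_1$ with probability $\pi$, in $R_2$ with probability $\pi$, and in neither otherwise.

Regard $R_i$ as a $(D+1)$-uniform hypergraph whose vertices are the $D$-subsets of $V$. Two vertices share at most one edge. By the Chernoff bound, all degrees are $(1+o(1))(\ln n)^2$ with probability $1-o(1)$. Pippenger's theorem then gives $M_i\subseteq R_i$ satisfying (a).

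It suffices to check (b) and (c) for $R_1\cup R_2$. The probability that (b) fails is at most
$$\sum_{1\le u\le(\ln n)^C}n^u\,(2\pi u^{D+1})^{(1+\varepsilon)u}\le\sum_{u\ge1}n^{-\varepsilon u/2}=o(1).$$
The expected number of sets in (c) is $\sum_{u=D+1}^{\lfloor C\rfloor}O(n^u\pi^{u-D+1})\le n^{D-1+o(1)}$, so Markov's inequality gives (c) with probability $1-o(1)$. ∎

## III. Tight Bounds on the Number of Tests for Perfect Separability

### A. Clustered Datasets and the Lower Bound

**Lemma 5.** *A $t$-certifying plan contains a transversal of every partition of $[n]$ into $d+2$ parts, each of size greater than $t$.*

*Proof.* Take a simplex in $E^D$ with the origin in its interior. Place the vectors of the $j$-th part very close to its $j$-th vertex, with nonzero last coordinates. A set is then non-separable exactly when it meets every part. The error is the size of the smallest part, and only a transversal test can fail. ∎

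Let $H$ be $0$-certifying, and let $\tau$ be a $d$-subset of $[n]$. Consider the graph on $[n]\setminus\tau$ whose edges are the pairs completing $\tau$ to a test. Applying Lemma 5 with the elements of $\tau$ as singleton parts shows that this graph is connected. It therefore has at least $n-d-1$ edges. Summing over $\tau$, as in [5], [6], gives
$$|H|\ \ge\ \frac{(n-d-1)\binom nd}{\binom{d+2}2}\ =\ \frac{n-d-1}{n-d}\cdot\frac2{d+2}\binom n{d+1}.\tag{1}$$

*Remark:* Knowing the labels in advance helps little when $d$ is large and the two classes have equal size. If $\tau$ contains both labels, choose the simplex so that its vertices sum to zero, those assigned to $\tau$ have last coordinates of the prescribed signs, and the other two have last coordinate zero. The two clusters can then receive any labels. So (1) survives with an extra factor $1-2^{1-d}$.

### B. Sparse Kirchberger Theorem

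Our plan covers almost every $D$-set twice and uses few anchors. If a non-separable configuration passes it, the witnesses are linked into long cycles. We show that these cycles pack more tests into a small set than Lemma 4 allows.

**Theorem 1.2. *(Sparse Kirchberger)*** $T_d(n,0)=\left(\frac{2}{d+2}+o(1)\right)\binom n{d+1}$.

*Proof.* The lower bound is (1). For the upper bound, fix an integer $L\ge2$ and set
$$N_0=2\,D!\,(4D)^D,\qquad \ell_0=2L(DN_0)^D,\qquad s=\lceil(\ln n)^2\rceil .$$
Take $M=M_1\cup M_2$ from Lemma 4, with $\varepsilon=1/(4L)$ and $C=\ell_0+D+2D^2+1$. We define four families of $D$-subsets of $V$.

- $G_1$ consists of the $D$-sets that lie in fewer than two members of $M$.
- $G_2$ consists of all $D$-subsets of the sets counted in Lemma 4(c).
- For each $(D-1)$-subset $\tau\subseteq V$, let $\Lambda_\tau$ be the graph on $V\setminus\tau$ in which $xx'$ is an edge when $\tau+x+x'\in M$. Its degrees are at most $2$. Delete at most $2n/L$ vertices so that every remaining component has fewer than $L$ vertices. For each deleted vertex $x$, put $\tau+x$ in $G_3$.
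- $G_4$ has at most $2n^D/L$ members and the following property. For every sunflower $\sigma_1,\dots,\sigma_s$ of $D$-subsets of $V$ with petals of size at least $2$, there are $i<j$ such that $G_4$ contains all sets $\sigma_j-a+u$ with $a\in\sigma_j$ and $u\in\sigma_i\setminus\sigma_j$.

To see that $G_4$ exists, include each $D$-set independently with probability $1/L$. A pair $i<j$ requires at most $D^2$ sets. Each of these meets the $i$-th and $j$-th petals and no other, so different pairs give independent events. The property therefore fails with probability at most $n^{Ds}\exp\left(-L^{-D^2}\binom s2\right)=o(1)$. The size bound fails with probability at most $1/2$.

Let $H=M\cup\{\sigma+p:\sigma\in G_1\cup G_2\cup G_3\cup G_4\}$. Then
$$|H|\le\frac2{D+1}\binom nD+\frac{4n^D}{L}+o(n^D).$$
Since $L$ is arbitrary, it remains to prove that $H$ is $0$-certifying for large $n$. Suppose it is not. By Lemma 2, some generic configuration with $\Phi\neq\emptyset$ passes $H$. No witness belongs to any $G_i$. Let $U$ be the union of all witnesses.

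*Step 1: The witnesses form long cycles.* Define a graph $\Gamma$ on $\Phi$ by joining $\sigma$ and $\sigma'$ when $\sigma\cup\sigma'\in M$. Because of $G_1$, each witness lies in exactly two members of $M$. These are separable, so by Lemma 1(b) each contains exactly two witnesses. Hence $\Gamma$ is a disjoint union of cycles, and distinct edges give distinct members of $M$. In particular,
$$U\text{ contains at least }|\Phi|\text{ members of }M.\tag{2}$$
The union of the witnesses on a cycle of length $\ell$ has at most $D+\ell-1$ elements and contains at least $\ell$ members of $M$. If $\ell\le\ell_0$, these witnesses would belong to $G_2$. So every cycle has length greater than $\ell_0$.

*Step 2: A small set almost contains every witness.* Choose witnesses $\sigma_1,\sigma_2,\dots,\sigma_N$ for as long as possible, requiring that $\sigma_j$ have at least two elements outside $K_{j-1}=\sigma_1\cup\dots\cup\sigma_{j-1}$. Put $K=K_N$. Then $|K|\le DN$, and every witness has at most one element outside $K$.

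Every sunflower of two or more of the $\sigma_j$ has petals of size at least $2$. If one had $s$ members, Lemma 1(c) would produce a witness in $G_4$. The sunflower lemma therefore gives $N\le D!\,s^D$.

*Step 3: There are few witnesses.* Call an edge $\sigma\sigma'$ of $\Gamma$ a *turn* if $\sigma\cup\sigma'$ has at least $D$ elements in $K$. Each $D$-subset of $K$ lies in at most two members of $M$, so there are at most $2|K|^D$ turns.

Any other edge joins $\tau+x$ to $\tau+x'$, where $\tau\subseteq K$ and $x,x'\notin K$. Along a path without turns, $\tau$ is constant, and the elements outside $K$ trace a path in $\Lambda_\tau$ that avoids the deleted vertices. Consequently,
$$\text{a path of }\Gamma\text{ without turns has fewer than }L\text{ vertices.}\tag{3}$$
Since $\ell_0\ge L$, every cycle has a turn. Removing the turns leaves as many paths as there were turns, so $|\Phi|\le2L(DN)^D$.

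This has two consequences. Since $|\Phi|>\ell_0$, we have $N>N_0$. Since $N\le D!\,s^D$, we have $|U|\le D|\Phi|=O((\ln n)^{2D^2})$, so Lemma 4(b) applies to $U$.

*Step 4: At least $2|K|$ witnesses lie inside $K$.* Let $P_j$ be the set of elements of $K_{j-1}$ that enter $\sigma_j$. We claim that $|P_j|<4D$ for at most $N_0/2$ indices $j$. Otherwise, the corresponding witnesses would contain a sunflower with $4D+1$ members. If $\sigma_j$ is its last member, then by Lemma 1(c) each of the other $4D$ petals meets $P_j$, a contradiction. Thus
$$\sum_j|P_j|\ge4D\cdot\frac N2\ge2|K|.$$
Each $u\in P_j$ yields a witness $\sigma_j-a+u\subseteq K_j$. This witness is not contained in $K_{j-1}$, because $\sigma_j$ has at least two elements outside $K_{j-1}$. It therefore determines $j$, and then $u$. So all these witnesses are distinct.

*Step 5: The set $U$ contains too many tests.* Let $f_0$ be the number of witnesses inside $K$. Call any other witness *private* if its element outside $K$ lies in no other witness, and *shared* otherwise. Let $f_1$ and $f_2$ count the private and shared witnesses. By Step 4,
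$$|U|\le|K|+f_1+\frac{f_2}2\le|\Phi|-\frac{f_0+f_2}2.$$
An edge between two private witnesses is not a turn, since their union has two elements outside $K$. By (3), every run of consecutive private witnesses on a cycle has at most $L-1$ members, and no cycle is entirely private. Hence $|\Phi|\le L(f_0+f_2)$. It follows that
$$|\Phi|\ge|U|+\frac{|\Phi|}{2L}\ge\left(1+\frac1{2L}\right)|U|.$$
Together with (2), this contradicts Lemma 4(b). ∎

## IV. Certifying Approximate Separability with Fewer Tests

### A. The Trade-off between Tests and Errors

The next bound uses the counting argument of Erdős [15] for complete multipartite hypergraphs. For $d=1$ it is akin to the disperser bound of [16].

**Lemma 6.** *Let $k=t+1$ and $m=\lfloor n/D\rfloor$, and suppose that $eDk\le m$. Then*
$$T_d(n,t)\ge\frac1{d+2}\binom n{d+1}\left(1-\exp\left(-\frac{\ln(m/(eDk))}{2^Dk^d}\right)\right).$$

*Proof.* Let $H$ be $t$-certifying. Call a $D$-subset of $[n]$ *covered* if it lies in a test, and let $\delta$ be the fraction of covered $D$-sets. Then $\delta\binom nD\le(d+2)|H|$. By averaging, there are disjoint $m$-sets $W_1,\dots,W_D$ such that at most a fraction $\delta$ of their transversals are covered.

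Draw $2k$ independent uniform elements from each $W_l$. Applying Jensen's inequality once in each coordinate shows that, with probability at least $(1-\delta)^{(2k)^D}$, no transversal of the samples is covered.

In that event, some sample has fewer than $k$ distinct elements. Otherwise, $k$ distinct elements from each sample, together with the remaining $n-Dk\ge k$ indices, would form a partition contradicting Lemma 5. Therefore
$$(1-\delta)^{(2k)^D}\le D\binom mk\left(\frac km\right)^{2k}\le\left(\frac{eDk}m\right)^k .$$
Solving for $\delta$ proves the lemma. ∎

**Theorem 1.4. *(Tests versus Errors)*** *Uniformly for $1\le t\le n/3$, we have $T_d(n,t)=\Theta_d\left(n^{d+1}\min\{1,\ln(n/t)/t^d\}\right)$.*

*Proof.* We begin with the lower bound. For a small constant $c=c(d)>0$ and $t\le cn$, we have $m/(eDk)\ge\sqrt{n/t}$ in Lemma 6. The bound follows from $1-e^{-x}\ge\frac12\min\{1,x\}$.

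For $cn\le t\le n/3$, we must show that $|H|=\Omega(n)$. Suppose that $r$ indices occur in no test. Place these on a line with alternating labels, and give all other points one common label. This dataset passes $H$. A function that changes sign at most twice on the line misclassifies a point in at least $r-3$ of the $r-1$ consecutive pairs, and so makes at least $(r-3)/2$ errors. Hence $r\le2t+3$, and $(d+2)|H|\ge n/3-3$.

For the upper bound, let $k'=\lceil c_0t/(D+1)\rceil$ and $\delta=C_1\ln(n/t)/t^d$, where $C_1=C_1(d)$ is large. If $\delta\ge1$, use Theorem 1.2. Otherwise, make each $D$-subset of $V$ an anchor independently with probability $\delta$, and use no other tests. The probability that some box with $D$ sides of size $k'$ contains no anchor is at most
$$(en/k')^{Dk'}\exp\left(-\delta\,(k')^D\right)<\tfrac12,$$
provided that $C_1$ is large enough. By Markov's inequality, some choice of at most $2\delta n^D$ anchors meets every such box.

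If this plan were not $t$-certifying, Lemma 2 and Lemma 3 with $\rho=\emptyset$ would give a passing configuration in which such a box consists of witnesses. One of these witnesses would be an anchor, which is impossible. ∎

### B. The Sharp Constant for Small Tolerance

We now cover almost every $D$-set only once. The witnesses no longer form cycles. Instead, a large error forces a grid of witnesses, and the tests make that grid multiply. Grids are called *disjoint* if they share no cell; they may share vertices.

For $U\subseteq V$, let $\operatorname{cl}(U)$ be the union of $U$ with all members of $M_1$ that have at least $D$ elements in $U$. By Lemma 4(a), $|\operatorname{cl}(U)|\le|U|+|U|^D$. Put $c_1=c_0/(64D)$.

**Lemma 7.** *Suppose that a generic configuration passes $M_1$ and that every witness lies in a member of $M_1$. Let $\Phi$ contain $Q$ disjoint grids of side $k\ge1/c_1$, and let $U$ be the set of their vertices. Suppose that every $U'\subseteq\operatorname{cl}(U)$ contains at most $2|U'|$ members of $M_1$. Then $\Phi$ contains at least $Qk/16$ disjoint grids of side $\lceil c_1k\rceil$ with vertices in $\operatorname{cl}(U)$.*

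*Proof.* By Lemma 1(b), the $Qk^2$ cells lie in at least $Qk^2/2$ members of $M_1$. Let $F$ be the set of elements of these members that lie outside $U$. Then $2(|U|+|F|)\ge Qk^2/2$, so
$$|F|\ge Qk^2/4-Q(2k+D)\ge Qk^2/8.$$
For each $f\in F$, choose a cell $\sigma_f$ with $\sigma_f+f\in M_1$. Different elements $f$ receive different cells, since a cell lies in only one member of $M_1$. By Lemma 1(b), there is $a\in\sigma_f$ such that $\sigma_f-a+f$ is a witness.

Write $\sigma_f=\rho+b+z$ as a cell of its grid $\rho*B*Z$. We sort the new witnesses into classes.

- If $a\ne z$, the class records the grid, $b$, and $a$. Its witnesses have the form $(\rho+b-a)+z+f$.
- If $a=z$, the class records the grid and $z$. Its witnesses have the form $\rho+b+f$.

There are at most $DQk$ classes, each with at most $k$ members. The members of a class consist of a common core of $D-2$ elements of $U$ and pairwise disjoint petals, each with one element of $U$ and one of $F$. Classes with fewer than $k/(16D)$ members account for at most $Qk^2/16$ elements of $F$. Hence at least $Qk/16$ classes have at least $k/(16D)$ members.

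Fix one such class, with core $\rho_0$. The vectors of $\rho_0+p$ span a hyperplane, which contains no other vector of the configuration. Keep at least half of the petals so that their elements from $U$ all lie on one side of it. These elements, together with $\rho_0+p$, form a separable set. To see this, take a functional that vanishes on the hyperplane and is positive on that side, and add a small multiple of a functional that is positive on $\rho_0+p$.

Apply Lemma 3 to $\rho_0$ and the retained petals. It gives a box of witnesses with at least two sides, each of size at least $c_0k/(32D)$. By discarding at most half of each side, we may assume that every side lies entirely in $U$ or entirely in $F$. Some side lies in $F$, since otherwise a witness together with $p$ would lie in the separable set just described.

Keep this side and one other, trim both to size $\lceil c_1k\rceil$, and fix one element of each remaining side. The result is a grid of witnesses. Each of its cells meets $F$, and does so only in elements belonging to the chosen class. So the grids from different classes are disjoint. ∎

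**Theorem 1.3. *(Small Tolerance)*** *Fix $\eta>0$. If $t\ge(\ln n)^\eta$ and $t=o((\ln n)^{1/d})$, then $T_d(n,t)=\left(\frac1{d+2}+o(1)\right)\binom n{d+1}$.*

*Proof.* The lower bound follows from Lemma 6, because $(t+1)^d=o(\ln n)$.

For the upper bound, we may assume that $\eta\le1$. Fix $L\ge2$ and put
$$j=\lceil3/\eta\rceil,\qquad Q_*=\lceil(\ln n)^2\rceil,\qquad k_*=\lceil(\ln n)^{\eta/2}\rceil .$$
If $|U_0|\le\ln n$, the $j$-fold iterate $\operatorname{cl}^j(U_0)$ has at most $(\ln n)^C$ elements, where $C$ depends only on $D$ and $\eta$. Take $M_1$ from Lemma 4 with this $C$ and $\varepsilon=1$.

Next choose a family $G$ of at most $2n^D/L$ subsets of $V$ of size $D$ with the following property: whenever $|U_0|\le\ln n$, every collection of $Q_*$ disjoint grids of side $k_*$ with vertices in $\operatorname{cl}^j(U_0)$ has a cell in $G$. Such a family exists. If each $D$-set is included independently with probability $1/L$, a union bound over $U_0$ and the grids bounds the failure probability by
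$$\exp\left(O((\ln n)^2)+O(Q_*k_*\ln\ln n)-Q_*k_*^2/L\right)=o(1),$$
and the size bound fails with probability at most $1/2$.

Let $H$ consist of $M_1$ and the tests $\sigma+p$, where $\sigma$ is a $D$-subset of $V$ that either belongs to $G$ or lies in no member of $M_1$. Then
$$|H|\le\frac1{D+1}\binom nD+\frac{2n^D}L+o(n^D).$$

Suppose that $H$ is not $t$-certifying. By Lemmas 2 and 3, some generic configuration passes $H$ and has a box of witnesses with $D$ sides of size $\Omega(t)$. This box contains a grid of side $\Theta((\ln n)^\eta)$ whose vertex set $U_0$ has at most $\ln n$ elements.

No witness is an anchor, so every witness lies in a member of $M_1$. Lemma 4(b) supplies the sparsity needed to apply Lemma 7 a total of $j$ times. Each application shrinks the side by a constant factor and multiplies the number of grids by $\Omega((\ln n)^\eta)$. We obtain $\Omega((\ln n)^3)\ge Q_*$ disjoint grids of witnesses in $\operatorname{cl}^j(U_0)$, each of side $\Omega((\ln n)^\eta)\ge k_*$.

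One of their cells belongs to $G$ and is therefore an anchor, a contradiction. As $L$ is arbitrary, the theorem follows. ∎

### C. Imprecise Data, SVMs, and Non-linear Classification

A family of labeled compact convex sets is *separable* if one affine function has the correct strict sign on every set. Labeled points are *separable with margin $w_0$* if $y_if(X_i)\ge w_0$ for all $i$, for some affine $f$ with unit gradient. They are *spherically separable* if a hypersphere has one class strictly inside and the other strictly outside. In each setting, errors and certifying plans are defined as before.

**Theorem 1.5. *(Imprecision, Margins, and Hyperspheres)*** *Theorems 1.2–1.4 hold for nonempty compact convex sets and for separation with margin $w_0>0$. They hold for spherical separation with $d+1$ in place of $d$.*

*Proof.* *Convex sets.* Points are a special case, so the lower bounds carry over. If a family of convex sets is not separable, the convex hulls of its two classes meet. By convexity, a common point can be expressed using just one point from each set. Thus a non-separable family has a non-separable selection of points. In particular, Theorem 1.1 holds for convex sets.

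Now suppose that a family passes $H$ and has error greater than $t$. Choose disjoint non-separable subfamilies as in the proof of Lemma 2. Make a non-separable selection in each, and select arbitrary points from the other sets. The resulting dataset passes $H$, and perturbing it gives the conclusion of Lemma 2. Our upper bounds use the error only through that conclusion, so they carry over too.

*Margins.* For a subset containing both labels, let $\Delta$ be the distance between the convex hulls of its two classes. The subset is separable with margin $w_0$ exactly when $\Delta\ge2w_0$. The closed balls of radius $r$ about its points are separable exactly when $\Delta>2r$. A dataset has finitely many subsets, so for some $r<w_0$ the two conditions agree on all of them. The upper bounds therefore follow from the case of convex sets. For the lower bounds, dilate each dataset until all of its separable subsets have margin $w_0$.

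*Hyperspheres.* The lifting $X\mapsto(X,\|X\|^2)$ turns spherical separability in $E^d$ into linear separability in $E^{d+1}$. Here strictness lets us assume that the coefficient of $\|X\|^2$ is nonzero. This gives the upper bounds.

For the lower bounds, take $d+3$ points whose lifts are in general position, and label them by the Radon partition of the lifts. The associated vectors in $E^{d+2}$ span a simplex with the origin in its interior. Clustering the data near these points proves Lemma 5 with $d+1$ in place of $d$, and (1) and Lemma 6 follow. The alternating example in the proof of Theorem 1.4 also applies, since a hypersphere meets a line at most twice. ∎

## V. Conclusion

To certify linear separability by local tests, it is asymptotically necessary and sufficient to cover the average $(d+1)$-subset twice. Covering it once is necessary and sufficient when a small power of $\ln n$ errors is tolerated. For larger $t$, the number of tests decreases as $n^{d+1}\ln(n/t)/t^d$. Our plans are found by the probabilistic method, but once a plan is fixed its guarantee holds for every dataset. The bounds count tests; they do not concern the running time of algorithms that can read the coordinates.

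Two questions remain open. For fixed $t\ge1$, our results place the leading constant between $1/(d+2)$ and $2/(d+2)$ without determining it. We also have no explicit construction of plans that attain the bounds.
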